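# DATA-ADAPTIVE TRANSFORMS BACKPROPAGATE THROUGH WIDE RANDOM RELU NETWORKS OF DEPTH $L$ WITH $\Theta(\log\log L)$ BITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In low-precision backpropagation, every layer rounds the errors of the layers above it again, so the errors compound with depth. Data-adaptive transforms such as WUSH are optimal for a single matrix product. We determine what they achieve across $L$ products, under the multiplicative noise model used to derive WUSH.

For any chain of invertible linear layers with exact weights, we find the exact minimum of the compounded error over all transforms. We then study infinitely wide ReLU networks at Gaussian initialization, with a finite input set and an isotropic output gradient. Keeping the gradient variance bounded takes $\frac12\log_2L+O(1)$ bits with fixed rotations. With dense WUSH transforms, fitted layer by layer to exact second moments, $\frac32\log_2\ln L+O(1)$ bits suffice. No choice of transforms works with fewer than $\frac12\log_2\ln L-O(1)$ bits. In this setting, adaptivity reduces the required precision exponentially, and the order $\log\log L$ is optimal.

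## 1 INTRODUCTION

Low-precision training recipes apply an invertible transform to the operands of a matrix product before rounding them. The usual choice is a fixed or randomized Hadamard rotation (Tseng et al., 2025; Panferov et al., 2026). The recent TWIST method (Anonymous, 2027) uses the data-adaptive WUSH transform (Chen et al., 2026) instead, including in the backward pass. Its authors report better accuracy and suggest that the benefit increases with scale.

Existing theory does not say how large this benefit can become. WUSH is optimal for one product, and the analysis of TWIST covers either one linear layer or exact backward arithmetic. In a quantized backward pass, however, the noise made by one layer becomes part of the next layer's input. Each transform thus changes the statistics that all later transforms must handle. A greedy choice could save a constant factor, change the dependence on depth, or eventually do harm.

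**Contribution.** We show that it changes the dependence on depth, by an exponential amount. The argument has three parts.

*(i) An exact formula.* The best compounded error of a linear chain solves a convex allocation problem over its end-to-end singular values.

*(ii) A stability argument.* WUSH benefits from gradients of low effective rank, while its own noise and the input-dependent ReLU gates keep restoring rank. We show that random layers remove rank faster.

*(iii) An obstruction.* Even directions that contribute almost nothing to the output need a share of the dynamic range, or their noise grows faster than they decay. These shares sum to a multiple of $\ln L$.

**Results.** We use the multiplicative noise model, and "$b$ bits" means relative noise variance $4^{-b}$.

- *Arbitrary weights.* We give the optimal transforms for any chain of invertible linear layers in which only the propagated vector is quantized. Their error is also a lower bound for nonlinear backpropagation and for joint quantization.
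- *Wide random ReLU networks.* Take Gaussian initialization, an isotropic output gradient and any finite input set, and let the width tend to infinity. Fixed rotations, and all transforms with a fixed block size, need $\Omega(\log L)$ bits. Dense layerwise WUSH needs $O(\log\log L)$ bits with both operands quantized. Every choice of transforms needs $\Omega(\log\log L)$.
- *A sharp threshold.* For wide Gaussian linear networks with exact weights and noise variance $\sigma_X^2$, the transition is at $\sigma_X^2\ln L=1$. Below it, the optimal relative error of the whole network is $O(\sigma_X^2)$, independently of depth. Above it, the error grows faster than any polynomial in $L$.

## 2 Related work

**Transforms for one product.** Chen et al. (2026) derive WUSH, and Federici et al. (2026) obtain a related transform from concentration and alignment. Toftrup et al. (2026) include downstream sensitivity through a quadratic loss proxy. Sao et al. (2026) prove a nuclear-norm lower bound for a dithered product. The one-product optimum has a classical counterpart in minimum-roundoff filters (Mullis & Roberts, 1976). We instead optimize the compounded error, to all orders in the noise.

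**Quantization and depth.** Chen et al. (2020) decompose the variance of quantized backpropagation into layer contributions. Blumenfeld et al. (2019) study a depth–precision trade-off for quantized activations in mean-field networks, without adaptive transforms. The closest relative of our exact formula is the work of Rong & Hua (2009), who use majorization to show that optimal linear multi-hop relays diagonalize the channel. Lemma A.1 adapts that idea to rounding noise. We are not aware of an earlier $\log\log L$ upper or lower bound for this problem.

**Random networks.** The spectra of random matrix products and network Jacobians are known to spread with depth (Newman, 1986; Pennington et al., 2017). ReLU layers also contract the angles between inputs (Cho & Saul, 2009; Hayou et al., 2019). We prove the forms of these facts that we need. To handle the reuse of weights between the two passes, we use Gaussian conditioning (Bolthausen, 2014; Yang, 2020).

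## 3 METHODOLOGY

### 3.1 Background on the WUSH Transform

Matrices are $d\times d$ unless stated otherwise. We write $\overline{\operatorname{tr}}=\operatorname{tr}/d$, use $\|\cdot\|$ for the operator norm, and let $\operatorname{Diag}$ zero the off-diagonal entries. Singular values are listed in decreasing order.

We adopt the noise model of Anonymous (2027, Definition E.1). The quantizers $q_X$ and $q_W$ multiply each entry by $1+\Xi$. The variables $\Xi$ are fresh, independent and centered, with variance $\sigma_X^2>0$ and $\sigma_W^2\ge0$ respectively. Put $c_q=\sigma_X^2+\sigma_W^2(1+\sigma_X^2)$.

With an invertible transform $T$, a product $Au$ is computed as $q_W(AT^\top)\,q_X(T^{-\top}u)$. Its mean squared error is $c_q\,\phi(T;A^\top A,\mathbb Euu^\top)$, where

$$\phi(T;M_W,M_X)=\operatorname{tr}\big[\operatorname{Diag}(TM_WT^\top)\,T^{-\top}M_XT^{-1}\big].$$

We use two known facts (Chen et al., 2026; Anonymous, 2027, Sections E.2–E.3). First, for positive semidefinite moments,

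$$\phi(T;M_W,M_X)\ge\tfrac1d\Big(\operatorname{tr}\big(M_W^{1/2}M_XM_W^{1/2}\big)^{1/2}\Big)^2. \tag{1}$$

Second, for positive definite moments, equality is attained by the WUSH transform, which satisfies

$$TM_WT^\top=T^{-\top}M_XT^{-1}=HSH^\top. \tag{2}$$

Here $S$ is diagonal and $H$ is an *equalizer* of $S$: an orthogonal matrix for which $HSH^\top$ has constant diagonal. Equalizers always exist. A normalized Hadamard matrix with arbitrary column signs is one.

### 3.2 Our Setting: Chains of Quantized Products

Given matrices $A_t$, diagonal *gates* $D_t$ and a random vector $u_0$, define

$$u_t=D_t\,q_W(A_tT_t^\top)\,q_X(T_t^{-\top}u_{t-1}),\qquad t=1,\dots,L.$$

The transforms may depend on all matrices and gates and on the law of $u_0$. They may not depend on the realized $u_0$ or on the rounding noise. Then $u_L$ is an unbiased estimate of $Ju_0$, where $J=D_LA_L\cdots D_1A_1$.

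Averaging over $u_0$ and the rounding, the moments $\Sigma_t=\mathbb Eu_tu_t^\top$ obey

$$\begin{aligned}\Sigma_t&=D_t\big(A_t\Sigma_{t-1}A_t^\top+N_t\big)D_t,\\ N_t&=\sigma_X^2K_t+\sigma_W^2(1+\sigma_X^2)\operatorname{Diag}(K_t),\\ K_t&=A_tT_t^\top\operatorname{Diag}\big(T_t^{-\top}\Sigma_{t-1}T_t^{-1}\big)T_tA_t^\top.\end{aligned} \tag{3}$$

The mean squared error is $\operatorname{tr}\Sigma_L-\operatorname{tr}(J\Sigma_0J^\top)$.

**Wide random networks.** Let $L\ge2$, and let $W_1,\dots,W_L$ have independent $\mathcal N(0,1/d)$ entries. The input $x$ is uniform on $n$ fixed nonzero vectors $x_1,\dots,x_n$. The forward pass is exact:

$$h_0=x,\qquad z_l=W_lh_{l-1},\qquad h_l=\psi(z_l).$$

The gradient $u_0$ at the output $z_L$ is independent of the weights and input, with $\Sigma_0=I$. Backpropagation is the chain with

$$A_t=W_{L+1-t}^\top,\qquad D_t(x)=\operatorname{diag}\psi'(z_{L-t}(x))\quad(t<L),\qquad D_L=I.$$

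Both passes use the same weights. We let $d\to\infty$ with $n$, $L$ and the noise levels fixed. None of our limiting bounds depends on $n$, so $n$ may be much larger than $L$.

**Assumption 3.1 (Critical gates).** *There are $\Lambda\ge1$ and $\theta_t\ge0$ such that $|\psi'|^2\le\Lambda$ and, for each $x$ and $t$, in probability,*

$$\overline{\operatorname{tr}}\,D_t(x)^2=1+o(1),\qquad \overline{\operatorname{tr}}\big[(D_t(x)-D_t(x_1))^2\big]\le\theta_t+o(1).$$

We call $\Theta_L=\sum_t\theta_t$ the *total gate variation*. For normalized leaky ReLU, which includes ReLU and the identity, the assumption holds with $\Lambda\le2$ and $\Theta_L\le2\pi^2(1+\ln L)$ (Lemma A.6).

Write $\bar\Sigma_t=\frac1n\sum_x\Sigma_t(x)$ for the pooled moment, and set

$$\mathcal R=\mathbb E_W\,\overline{\operatorname{tr}}\,\bar\Sigma_L.$$

Without quantization $\mathcal R\to1$. Thus $\mathcal R-1$ is asymptotically the relative variance of the gradient.

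**Layerwise WUSH.** This rule takes $T_t$ to be a dense WUSH transform of $(A_t^\top A_t,\ \bar\Sigma_{t-1}+\lambda I)$, chosen measurably. The damping $\lambda\ge0$ keeps the second matrix positive definite and tends to zero as $d\to\infty$. One transform serves all inputs, and it uses only the two operand moments. This is the backward rule of TWIST with a single block and exact statistics.

### 3.3 Theoretical Guarantees

Appendix A contains the formal statements and proofs. Items 2–5 concern the random networks just defined.

1. For **any chain**, let $s_i$ be the singular values of $J\Sigma_0^{1/2}$. Every choice of transforms satisfies
$$\boxed{\operatorname{tr}\Sigma_L\ \ge\ \Phi_L(s):=\inf_{a_i>0,\ \sum_ia_i\le d}\ \sum_{i=1}^ds_i^2\Big(1+\frac{\sigma_X^2}{a_i}\Big)^L.} \tag{4}$$
Equality is attained when $\sigma_W=0$ and $J,\Sigma_0$ are invertible (Lemma A.1, Theorem A.2).

2. For **fixed rotations**, $\mathcal R\to(1+c_q)^L$. For any transforms with a fixed block size $g$, $\liminf\mathcal R\ge(1+c_q/g)^L$ (Proposition A.7).

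3. For **layerwise WUSH**, if $\Lambda c_q(1+\Theta_L)\ln^2L$ is below an absolute constant, then
$$\limsup\mathcal R\le1+O\big(\Lambda c_q(\ln L+\Theta_L\ln^2L)\big)$$
(Theorem A.8). Up to logarithms, gate variation takes the place of depth.

4. For **all transforms**, $\liminf\mathcal R\ge(4L^3)^{-1}\exp\big(\frac14Le^{-\Lambda/\sigma_X^2}-2\Lambda\big)$ (Theorem A.10).

5. For **linear networks** with $\sigma_W=0$ and $\sigma_X^2\ln(L+1)\le(1-\delta)^2$, where $0<\delta<1$, the optimal transforms give $\mathcal R\le1+15\sigma_X^2/\delta^4$ at every width $d\ge L$ (Theorem A.11).

## 4 The Precision Needed for Deep Backpropagation

Say that $b$ bits *suffice* if $\limsup_{d\to\infty}\mathcal R\le2$ when $\sigma_X^2=\sigma_W^2=4^{-b}$. We allow real $b$.

**Corollary 4.1.** *For the random networks of Section 3.2 with a normalized leaky ReLU activation, the required precision as $L\to\infty$ is as follows.*

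| Transforms | Networks | Required bits |
|---|---|---|
| Fixed rotations | leaky ReLU | $\frac12\log_2L+O(1)$ |
| Any, with fixed block size $g$ | leaky ReLU | at least $\frac12\log_2(L/g)$ |
| Layerwise WUSH | leaky ReLU | at most $\frac32\log_2\ln L+O(1)$ |
| Layerwise WUSH | linear | at most $\log_2\ln L+O(1)$ |
| Any | leaky ReLU | at least $\frac12\log_2\ln L-\frac12-o(1)$ |
| Optimal, with $\sigma_W=0$ | linear | $\frac12\log_2\ln L+o(1)$ |

*Proof.* The first two rows follow from item 2 and $2^{1/L}-1\le1/L$. The next two follow from item 3, with $\Theta_L=O(\ln L)$ and $\Theta_L=0$ respectively.

By item 4, $\limsup\mathcal R\le2$ forces $\Lambda4^b\ge\ln L-O(\ln\ln L)$. This gives the fifth row and, with $\Lambda=1$, the lower bound in the last row. Item 5 with $\delta=(\ln L)^{-1/5}$ gives the matching upper bound. □

**Why WUSH succeeds.** A fixed rotation adds a fraction $c_q$ of the current gradient energy at every layer. WUSH adds $c_q(\overline{\operatorname{tr}}M^{1/2})^2$ per coordinate, where $M$ is the second moment of the product. This is small when $M$ has low effective rank.

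Energy that entered the chain $k$ layers ago is concentrated in about $d/k$ directions. Noise of all ages therefore occupies only $\log_2L$ dyadic ranges of the spectrum. As a result, its feedback on itself has gain $O(c_q\ln^2L)$ in place of $c_qL$.

**Why depth cannot be removed entirely.** In (4), $a_i$ is the share of dynamic range given to direction $i$. In a Gaussian linear network, that direction loses about a fraction $i/d$ of its energy per layer. Rounding adds a fraction $\sigma_X^2/a_i$. Stability thus needs $a_i\gtrsim\sigma_X^2d/i$ for $i\gtrsim d/L$, and these shares sum to about $\sigma_X^2d\ln L$.

## 5 Conclusion

In wide random ReLU networks under multiplicative noise, data-adaptive transforms lower the precision needed for backpropagation from order $\log L$ to the optimal order $\log\log L$. The simple layerwise rule attains this order, while no fixed block size does.

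These results concern precision and not runtime, since a dense transform costs as much as the layer. Apart from the exact formula, they apply at initialization and do not cover residual connections or attention. The constants are not tuned for practical depths. For ReLU, the optimal coefficient of $\log_2\ln L$ remains undetermined between $\frac12$ and $\frac32$.

## A THEORETICAL ANALYSIS

Throughout, $\sigma=\sigma_X$. For a subspace $\mathcal V$, $\Pi_{\mathcal V}$ is the orthogonal projection onto it, and $\Pi_{\mathcal V}^\perp=I-\Pi_{\mathcal V}$.

### A.1 Lower bound for the error of a chain

**Lemma A.1 (Lower bound).** *For every chain (3) and all invertible transforms, $\operatorname{tr}\Sigma_L\ge\Phi_L(s)$, where $s$ lists the singular values of $J\Sigma_0^{1/2}$.*

*Proof. Reductions.* For fixed transforms, (3) is monotone in the positive semidefinite order, and weight noise adds a positive semidefinite term. We may therefore take $\sigma_W=0$.

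We may also assume that $\Sigma_0$ and all $A_t,D_t$ are invertible. Indeed, $\operatorname{tr}\Sigma_L$ is continuous in these matrices, and $\Phi_L(s')\ge(1-\epsilon)^2\Phi_L(s)$ whenever $s'\ge(1-\epsilon)s$ entrywise.

*One step.* Put $J_t=D_tA_t\cdots D_1A_1$, with $J_0=I$. Let $Z_t=J_t^{-1}\Sigma_tJ_t^{-\top}$ and $P_t=T_t^{-\top}J_{t-1}$. Then (3) becomes

$$Z_t=Z_{t-1}+\sigma^2P_t^{-1}\operatorname{Diag}(P_tZ_{t-1}P_t^\top)P_t^{-\top}. \tag{5}$$

The eigenvalues of $Z_{t-1}^{-1}Z_t$ are therefore $1+\sigma^2/a_{t,i}$, where the $a_{t,i}$ are the eigenvalues of the correlation matrix of $P_tZ_{t-1}P_t^\top$. These are positive and sum to $d$.

Let $y_t$ list the numbers $\ln(1+\sigma^2/a_{t,i})$ in decreasing order. The function $f(y)=\sigma^2/(e^y-1)$ is convex on $(0,\infty)$, and $\sum_if(y_{t,i})=d$.

*Composition.* Let $Ly$ list the logarithms of the eigenvalues of $Z_0^{-1}Z_L$. We have

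$$Z_0^{-1/2}Z_L^{1/2}=\big(Z_0^{-1/2}Z_1^{1/2}\big)\cdots\big(Z_{L-1}^{-1/2}Z_L^{1/2}\big).$$

Horn's inequality says that the log singular values of a product are majorized by the sum of the ordered log singular values of its factors (Marshall et al., 2011, Chapter 9). Thus $y$ is majorized by $\frac1L\sum_ty_t$. Convexity gives

$$\sum_if(y_i)\le\sum_if\Big(\frac1L\sum_ty_{t,i}\Big)\le d.$$

Hence $a_i=f(y_i)$ is feasible in (4), and $\Sigma_0^{-1/2}Z_L\Sigma_0^{-1/2}$ has eigenvalues $(1+\sigma^2/a_i)^L$. Finally,

$$\operatorname{tr}\Sigma_L=\operatorname{tr}\big[(\Sigma_0^{1/2}J^\top J\Sigma_0^{1/2})(\Sigma_0^{-1/2}Z_L\Sigma_0^{-1/2})\big].$$

The trace of a product of two symmetric matrices is at least the sum of products of their oppositely ordered eigenvalues. That sum is at least $\Phi_L(s)$. □

### A.2 Construction of optimal transforms

**Theorem A.2 (Optimal transforms at every depth).** *Let $\sigma_W=0$, and let $J\Sigma_0^{1/2}=U\operatorname{diag}(s)V^\top$ be the singular value decomposition of an invertible matrix. Let $\mathsf a$ be the diagonal matrix of the minimizer in (4), and $H$ an equalizer of $\mathsf a$. Then*

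$$\boxed{T_t=H\,\mathsf a^{-1/2}\big(I+\sigma^2\mathsf a^{-1}\big)^{(t-1)/2}V^\top\Sigma_0^{1/2}J_{t-1}^\top}$$

*attains $\operatorname{tr}\Sigma_L=\Phi_L(s)$, the minimum over all transforms.*

*Proof.* The objective in (4) is strictly convex, decreasing in each $a_i$, and diverges as any $a_i\to0$. So it has a unique minimizer, and $\operatorname{tr}\mathsf a=d$.

Put $C_t=\Sigma_0^{1/2}V(I+\sigma^2\mathsf a^{-1})^{t/2}$, so that $P_t=H\mathsf a^{1/2}C_{t-1}^{-1}$. Suppose $Z_{t-1}=C_{t-1}C_{t-1}^\top$, as holds for $t=1$. Then $P_tZ_{t-1}P_t^\top=H\mathsf aH^\top$ has unit diagonal, and (5) gives

$$Z_t=C_{t-1}(I+\sigma^2\mathsf a^{-1})C_{t-1}^\top=C_tC_t^\top.$$

Thus $\operatorname{tr}\Sigma_L=\|JC_L\|_{\mathrm F}^2=\Phi_L(s)$. □

**Remark A.3 (Depth one and the growth rate).** For $L=1$ the minimizer is $a_i\propto s_i$, and the theorem recovers WUSH. In general, put $\mu_i=s_i^{2/L}$, and let $\mu>\mu_1$ solve

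$$\frac1d\sum_i\frac{\mu_i}{\mu-\mu_i}=\frac1{\sigma^2}.$$

Then $\mu^L\le\Phi_L(s)\le d\mu^L$. Indeed, the largest summand in (4) is minimized by making all summands equal, which gives $a_i=\sigma^2\mu_i/(\mu-\mu_i)$.

### A.3 Tools for wide random networks

From here on, we work with the random networks of Section 3.2 under Assumption 3.1. Call a random matrix *tame* if every moment of its operator norm is bounded uniformly in $d$. The gates and weight matrices are tame, as are their fixed-length products. A tame matrix of bounded rank has normalized trace tending to zero in $L^1$.

**Lemma A.4 (Decoupling).** *Let $\mathcal F_0$ be generated by all $z_l(x)$. On an enlarged probability space there are matrices $G_t$ with independent $\mathcal N(0,1/d)$ entries such that $\operatorname{rank}(A_t-G_t)\le n$ and $G_t$ is independent of*

$$\mathcal F_{t-1}:=\sigma(\mathcal F_0,\ A_s,G_s:s<t).$$

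*Moreover, if $Y=D_sA_s\cdots A_{t+1}D_t$ or $Y=D_sA_s\cdots D_tA_t$ for some input and $t\le s$, then $\overline{\operatorname{tr}}\,YY^\top\to1$ in $L^1$.*

*Proof.* Let $\Pi_l$ project onto the span of the $n$ vectors $h_{l-1}(x)$. With fresh independent copies $W_l''$, put

$$W_l'=W_l(I-\Pi_l)+W_l''\Pi_l,\qquad G_t=(W'_{L+1-t})^\top.$$

The rank bound is immediate. Given $W_1,\dots,W_{l-1}$, the matrix $W_l'$ has independent $\mathcal N(0,1/d)$ entries. It is independent of the pair consisting of $W_l\Pi_l$ and $(W_j,W_j'')_{j>l}$. These variables, together with $W_1,\dots,W_{l-1}$, determine $\mathcal F_0$ and all $(W_j,W_j')_{j>l}$. This proves the independence claim.

Replacing each $A_j$ by $G_j$ changes $YY^\top$ by a tame matrix of bounded rank. For symmetric $\mathcal F_{j-1}$-measurable $B$, the quantity $\overline{\operatorname{tr}}(D_jG_jBG_j^\top D_j)$ has conditional mean $\overline{\operatorname{tr}}(D_j^2)\,\overline{\operatorname{tr}}B$. Its conditional variance is at most $2\Lambda^2\|B\|^2/d^2$. The last claim follows by induction. □

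**Lemma A.5 (One Gaussian layer).** *Let $G$ have independent $\mathcal N(0,1/d)$ entries, and let $D,D_*$ be fixed diagonal matrices.*

*(a) Fix $\Sigma\succeq0$ and a subspace $\mathcal V$ of dimension $k$. For any random subspace $\mathcal V'\supseteq D_*G\mathcal V$,*

$$\mathbb E\,\overline{\operatorname{tr}}\big(\Pi_{\mathcal V'}^\perp DG\Sigma G^\top D\big)\le\Big(1-\frac kd\Big)\overline{\operatorname{tr}}(D^2)\,\overline{\operatorname{tr}}(\Pi_{\mathcal V}^\perp\Sigma)+\overline{\operatorname{tr}}\big[(D-D_*)^2\big]\,\overline{\operatorname{tr}}\Sigma.$$

*(b) Fix $B\in\mathbb R^{d\times k}$ of rank $k$, and put $B'=DGB$. If $\|D\|^2\le\Lambda$ and $\operatorname{tr}D^2>\Lambda(k+1)$, then*

$$\mathbb E\operatorname{tr}\big[(B'^\top B')^{-1}\big]\le\frac{\operatorname{tr}[(B^\top B)^{-1}]}{\overline{\operatorname{tr}}(D^2)-\Lambda(k+1)/d}.$$

*Proof.* (a) Let $\Pi$ project onto $G\mathcal V$. Put $Y=G\Sigma G^\top$ and $C=D\Pi^\perp+(D-D_*)\Pi$. Since $\Pi_{\mathcal V'}^\perp D=\Pi_{\mathcal V'}^\perp C$, the left side is at most $\mathbb E\,\overline{\operatorname{tr}}(CYC^\top)$.

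The law of $G$ is invariant under left rotations. So the expectations of $\Pi Y\Pi$, $\Pi^\perp Y\Pi^\perp$ and $\Pi^\perp Y\Pi$ are multiples of the identity. The third is zero, because its trace is zero. The first is at most $(\overline{\operatorname{tr}}\Sigma)I$.

For the second, $\Pi^\perp G=\Pi^\perp G\Pi_{\mathcal V}^\perp$, and $G\Pi_{\mathcal V}^\perp$ is independent of $\Pi$. The multiple is therefore $(1-k/d)\,\overline{\operatorname{tr}}(\Pi_{\mathcal V}^\perp\Sigma)$. Expanding $CYC^\top$ proves (a).

(b) By a QR factorization of $B$, it suffices to bound $\mathbb E(G_k^\top D^2G_k)^{-1}$, where $G_k$ consists of $k$ columns of $G$. By right rotation invariance, this expectation is a multiple of $I_k$.

A diagonal entry of the inverse is the inverse squared distance from one column of $DG_k$ to the span of the others. Given those other columns, it equals $d/(\gamma^\top Q\gamma)$. Here $\gamma$ is standard Gaussian, $0\preceq Q\preceq\Lambda I$, and $\operatorname{tr}Q\ge\operatorname{tr}D^2-\Lambda(k-1)$. Concavity of the logarithm gives

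$$\mathbb E\frac1{\gamma^\top Q\gamma}=\int_0^\infty\det(I+2vQ)^{-1/2}dv\le\int_0^\infty(1+2v\Lambda)^{-\operatorname{tr}Q/(2\Lambda)}dv=\frac1{\operatorname{tr}Q-2\Lambda}.\qquad\square$$

**Lemma A.6 (Leaky ReLU gates).** *Let $\psi(z)=\sqrt\Lambda\max(z,\alpha z)$, where $0\le\alpha\le1$ and $\Lambda=2/(1+\alpha^2)$. Then Assumption 3.1 holds with $\Theta_L\le2\pi^2(1+\ln L)$. For $\alpha=1$ it holds with $\Theta_L=0$.*

*Proof.* The case $\alpha=1$ is trivial. Otherwise put $\kappa=(1-\alpha)^2/(1+\alpha^2)\in(0,1]$.

With probability tending to one, all hidden vectors are nonzero. Given $h_{l-1}(x)$ and $h_{l-1}(x_1)$ at angle $\vartheta$, the coordinates of their preactivations are independent Gaussian pairs. The two signs in a pair differ with probability $\vartheta/\pi$.

By the law of large numbers, uniformly in $\vartheta$, the mean squared gate tends to $1$ and the mean squared gate difference tends to $2\kappa\vartheta/\pi$. The arc-cosine formula (Cho & Saul, 2009) shows that the next angle tends to $\vartheta'$, where

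$$\cos\vartheta'=\cos\vartheta+\frac\kappa\pi(\sin\vartheta-\vartheta\cos\vartheta).$$

This map is uniformly continuous, so the empirical angles follow its iterates $\vartheta_l$ up to $o(1)$.

The ratio $(\sin\vartheta-\vartheta\cos\vartheta)/\vartheta^3=\int_0^1v^2\frac{\sin v\vartheta}{v\vartheta}\,dv$ decreases on $(0,\pi]$ to $\pi^{-2}$. Also $\vartheta'\le\vartheta$ and $\cos\vartheta'-\cos\vartheta\le\vartheta(\vartheta-\vartheta')$. Hence $\vartheta'\le\vartheta-\kappa\vartheta^2/\pi^3$.

Unless the angle is already zero, its reciprocal thus increases by at least $\kappa/\pi^3$ per layer. Since $\vartheta_1\le\pi$, we get $\vartheta_l\le\pi^3/(\kappa l)$. The gate variation at layer $l$ is at most $2\pi^2/l$, and summing proves the claim. □

### A.4 Fixed rotations and fixed block sizes

**Proposition A.7.** *If the $T_t$ are orthogonal and independent of the weights, then $\mathcal R\to(1+c_q)^L$. If they are block diagonal with consecutive blocks of fixed size $g$, and depend arbitrarily on weights and inputs, then $\liminf\mathcal R\ge(1+c_q/g)^L$.*

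*Proof.* Fix an input. For $t\le s$, let $Y=D_sA_s\cdots A_{t+1}D_t$ and

$$Q_{s,t}=\sigma^2Y^\top Y+\sigma_W^2(1+\sigma^2)\operatorname{Diag}(Y^\top Y).$$

Unrolling (3) gives

$$\operatorname{tr}\Sigma_s=\|J_s\|_{\mathrm F}^2+\sum_{t=1}^s\phi\big(T_t;\,A_t^\top Q_{s,t}A_t,\,\Sigma_{t-1}\big). \tag{6}$$

The matrix $Q_{s,t}$ depends only on $W_1,\dots,W_{L-t}$, so it is independent of $A_t$. It is tame, and $\overline{\operatorname{tr}}\,Q_{s,t}\to c_q$ by Lemma A.4.

Apply Bernstein's inequality for Gaussian quadratic forms and a union bound. In probability, $v^\top A_t^\top Q_{s,t}A_tv=c_q+o(1)$ uniformly over any $O(d)$ unit vectors $v$ chosen independently of the weights.

*Rotations.* Take these vectors to be the rows of $T_t$. Then (6) reads

$$\overline{\operatorname{tr}}\Sigma_s=1+o(1)+(c_q+o(1))\sum_{t\le s}\overline{\operatorname{tr}}\Sigma_{t-1}.$$

Hence $\overline{\operatorname{tr}}\Sigma_L\to(1+c_q)^L$ in probability. For orthogonal transforms $\Sigma_L$ is tame, so the expectations converge as well.

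*Blocks.* Take a fixed net of the unit sphere in each block. Every diagonal block of $A_t^\top Q_{s,t}A_t$ is then at least $(c_q-o(1))I$.

The functional $\phi$ splits over blocks and is monotone in its first moment argument. By (1) and $(\operatorname{tr}B^{1/2})^2\ge\operatorname{tr}B$, the $t$-th summand in (6) is at least $(c_q/g-o(1))\operatorname{tr}\Sigma_{t-1}$. Thus $\overline{\operatorname{tr}}\Sigma_L\ge(1+c_q/g)^L-o(1)$ in probability, and nonnegativity gives the bound on $\mathcal R$. □

### A.5 Stability of layerwise WUSH

**Theorem A.8 (Layerwise WUSH).** *Let $p=\lceil\log_2L\rceil$, and suppose that $\Lambda c_q(1+\Theta_L)p^2\le1/12$. In the setting of Section 3.2, with both operands quantized, layerwise WUSH satisfies*

$$\boxed{\limsup_{d\to\infty}\mathcal R\le1+6\Lambda c_q\big[101(1+\ln L)+\Theta_Lp^2\big].}$$

*Proof. The injected noise.* Put $M_t=A_t(\bar\Sigma_{t-1}+\lambda I)A_t^\top$ and $\tilde A=A_tT_t^\top$. By (2), $M_t=\tilde A(\tilde A^\top\tilde A)\tilde A^\top$, so $\tilde A\tilde A^\top=M_t^{1/2}$. The constant diagonal in (2) therefore equals $\overline{\operatorname{tr}}M_t^{1/2}$. Dropping the damping term gives

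$$\frac1n\sum_xK_t(x)\preceq\big(\overline{\operatorname{tr}}M_t^{1/2}\big)M_t^{1/2}. \tag{7}$$

In particular $\|N_t(x)\|\le nc_q\|M_t\|$. By induction, every $\Sigma_t(x)$ is tame and $\mathcal F_t$-measurable.

Define

$$m_t=\mathbb E\,\overline{\operatorname{tr}}\,\bar\Sigma_t,\qquad \nu_t=\frac1n\sum_x\mathbb E\,\overline{\operatorname{tr}}\big(D_t(x)N_t(x)D_t(x)\big),\qquad w_t^2=\mathbb E\big(\overline{\operatorname{tr}}M_t^{1/2}\big)^2.$$

Replacing $A_t\Sigma_{t-1}(x)A_t^\top$ by $G_t\Sigma_{t-1}(x)G_t^\top$ is a tame change of rank at most $2n$. It changes expected normalized traces against bounded matrices by $o(1)$. Together with (7), this gives

$$m_0=1,\qquad m_t=m_{t-1}+\nu_t+o(1),\qquad \nu_t\le\Lambda c_qw_t^2. \tag{8}$$

*Energy outside a moving subspace.* Fix $\xi\in(0,1)$ and put $k=\lceil\xi d\rceil$. Start from a fixed $k$-dimensional subspace $\mathcal V_0$. Let $\mathcal V_t$ be an $\mathcal F_t$-measurable $k$-dimensional subspace containing $D_t(x_1)G_t\mathcal V_{t-1}$. The same subspaces serve all inputs.

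Set $e_t(\xi)=\mathbb E\,\overline{\operatorname{tr}}(\Pi_{\mathcal V_t}^\perp\bar\Sigma_t)$. Make the same replacement, condition on $\mathcal F_{t-1}$, and apply Lemma A.5(a) with $D=D_t(x)$ and $D_*=D_t(x_1)$. Bound the new noise by its full trace and average over $x$. This yields

$$e_t(\xi)\le(1-\xi)e_{t-1}(\xi)+\beta_t+o(1),\qquad \beta_t:=\nu_t+\theta_tm_{t-1},\qquad e_0(\xi)\le1. \tag{9}$$

The eigenvalues of $M_t$ after the largest $k$ sum to at most $\operatorname{tr}(\Pi^\perp_{G_t\mathcal V_{t-1}}M_t)$. Lemma A.5(a) with $D=D_*=I$, together with $\lambda\to0$, therefore gives

$$\frac1d\,\mathbb E\sum_{i>k}\lambda_i(M_t)\le e_{t-1}(\xi)+o(1). \tag{10}$$

We need only $\xi_j=2^{-j}$ for $1\le j\le p$. Pass to a subsequence of widths that attains $\limsup\mathcal R$ and along which all these finitely many bounded quantities converge. From now on the symbols denote their limits, and the $o(1)$ terms disappear.

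*From tails to the WUSH error.* Split the eigenvalues of $M_t$ at the indices $\lceil\xi_jd\rceil$. The top group contains a fraction $\xi_p\le1/L$ of them. The group following index $\lceil\xi_jd\rceil$ contains a fraction $\xi_j$.

Apply Cauchy–Schwarz within each group, the triangle inequality in $L^2$, and (10). Since $\mathbb E\,\overline{\operatorname{tr}}M_t\to m_{t-1}\le m_L$,

$$w_t\le\sqrt{m_L/L}+\sum_{j=1}^p\sqrt{\xi_je_{t-1}(\xi_j)}.$$

By (9),

$$e_{t-1}(\xi)\le(1-\xi)^{t-1}+\sum_{1\le s<t}(1-\xi)^{t-1-s}\beta_s.$$

For $\xi\le\frac12$ we have $(1-\xi)^{t-1}\le2\min\{1,(\xi t)^{-2}\}$. Summing two geometric series gives $\sum_j\sqrt{\xi_j(1-\xi_j)^{t-1}}\le10/\sqrt t$. Applying Cauchy–Schwarz over $j$ to the remaining terms,

$$w_t^2\le3\Big[\frac{m_L}L+\frac{100}t+p\sum_{j=1}^p\sum_{1\le s<t}\xi_j(1-\xi_j)^{t-1-s}\beta_s\Big].$$

*Closing the recursion.* For each $j$ and $s$, $\sum_{t>s}\xi_j(1-\xi_j)^{t-1-s}\le1$. Summing over $t$ thus gives

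$$\sum_{t=1}^Lw_t^2\le3\Big[m_L+100(1+\ln L)+p^2\sum_s\beta_s\Big].$$

Put $\nu=\sum_t\nu_t=m_L-1$. Then $\sum_s\beta_s\le\nu+\Theta_L(1+\nu)$, and (8) implies

$$\nu\le3\Lambda c_q\big(1+p^2+\Theta_Lp^2\big)\nu+3\Lambda c_q\big[101(1+\ln L)+\Theta_Lp^2\big].$$

By hypothesis, the coefficient of $\nu$ on the right is at most $\frac12$. Since $\nu$ is finite, rearranging proves the theorem. □

**Remark A.9 (Actual stochastic rounding).** The proof uses the formula for $N_t$ in (3) only as an upper bound. It therefore also covers independent stochastic rounding to floating point with $m$ mantissa bits and unrestricted exponent, with $\sigma_X^2=\sigma_W^2=4^{-m-1}$.

### A.6 Lower bound for all transforms

**Theorem A.10 (No transform removes depth).** *In the setting of Section 3.2, let the transforms depend arbitrarily on all weights and on the individual input. For every $\sigma_W\ge0$,*

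$$\boxed{\liminf_{d\to\infty}\mathcal R\ge\frac1{4L^3}\exp\Big(\frac L4e^{-\Lambda/\sigma^2}-2\Lambda\Big).}$$

*Proof.* Since $\liminf\mathcal R\ge1$ by Lemma A.4, we may assume that the exponent is positive. In particular $L>8\Lambda$. Fix an input, and let $s_i$ be the singular values of $J$.

*The spectrum does not decay too fast.* Put $J'=D_LG_L\cdots D_1G_1$. Since $J-J'$ has rank at most $nL$, we have $s_i\ge s_{i+nL}(J')$. If $B$ consists of the first $k+nL$ columns of $J'$, it follows that

$$\sum_{i\le k}s_i^{-2}\le\operatorname{tr}[(B^\top B)^{-1}].$$

Let $k_j=\lfloor jd/L\rfloor$, $y_j=\Lambda j/L$ and $j_*=\lfloor L/(2\Lambda)\rfloor$. Condition on $\mathcal F_0$ and apply Lemma A.5(b) $L$ times. With probability tending to one, for all $1\le j\le j_*$,

$$\mathbb E\Big[\sum_{i\le k_j}s_i^{-2}\,\Big|\,\mathcal F_0\Big]\le(1+o(1))\frac d2(1-y_j)^{-L}.$$

By Markov's inequality and a union bound, for large $d$ the following event has probability at least $\frac12$:

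$$\sum_{i\le k_j}s_i^{-2}\le Ld\,(1-y_j)^{-L}\qquad(1\le j\le j_*). \tag{11}$$

*Every range of directions needs its share.* Assume (11), and let $a$ be feasible in (4). Sorting $a$ in decreasing order can only lower the objective, so assume it is sorted. Put

$$r_i=(1+\sigma^2/a_i)^L,\qquad v=\frac1d\sum_is_i^2r_i,\qquad \gamma=\max\Big\{0,\frac1L\ln(2L^3v)\Big\}.$$

The $r_i$ are nondecreasing. For $2\le j\le j_*$, Cauchy–Schwarz and (11) give

$$(k_j-k_{j-1})^2\,r_{k_{j-1}}\le\Big(\sum_{k_{j-1}<i\le k_j}\sqrt{r_i}\Big)^2\le Ld^2v\,(1-y_j)^{-L}.$$

For large $d$, this implies $r_{k_{j-1}}^{-1/L}\ge e^{-\gamma}(1-y_j)\ge1-\gamma-y_j$. Since $r_i^{-1/L}=a_i/(a_i+\sigma^2)$, we obtain

$$a_{k_{j-1}}\ge\sigma^2\Big(\frac1{\gamma+y_j}-1\Big).$$

*Summing the shares.* Because $a$ is sorted and sums to at most $d$, we have $(d/L-1)\sum_{j=2}^{j_*}a_{k_{j-1}}\le d$. Comparing the sum with an integral,

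$$(1+o(1))\frac\Lambda{\sigma^2}\ge\frac\Lambda L\sum_{j=2}^{j_*}\Big(\frac1{\gamma+y_j}-1\Big)\ge\ln\frac{1/2}{\gamma+2\Lambda/L}-\frac12.$$

As $\frac12e^{-1/2}>\frac14$, for large $d$ we get $\gamma\ge\frac14e^{-\Lambda/\sigma^2}-2\Lambda/L>0$. Hence

$$v\ge\frac1{2L^3}\exp\Big(\frac L4e^{-\Lambda/\sigma^2}-2\Lambda\Big).$$

This holds uniformly in $a$, so it bounds $\Phi_L(s)/d$ on the event (11). Apply Lemma A.1, take expectations, and average over inputs. □

### A.7 The sharp threshold for linear networks

**Theorem A.11 (Depth-independent error below the threshold).** *Let $\psi(z)=z$, $\sigma_W=0$ and $0<\delta<1$. Suppose that $\sigma^2\ln(L+1)\le(1-\delta)^2$. For every $d\ge L$, the transforms of Theorem A.2 satisfy*

$$\boxed{\mathcal R\le1+15\sigma^2/\delta^4.}$$

*Proof.* By Theorem A.2, $\mathcal R=\mathbb E\,\Phi_L(s)/d$, so it suffices to exhibit one allocation. Take $a_i=\omega(i/d)$, where

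$$\omega(\xi)=\frac{\sigma^2}{(1-\delta)(\xi+1/L)}+\frac{\delta L}{(1+L\xi)^2}.$$

The function $\omega$ decreases, and $\int_0^1\omega\le\sigma^2\ln(L+1)/(1-\delta)+\delta\le1$. So $a$ is feasible. Moreover $(1+\sigma^2/a_i)^L\le e^{h(Li/d)}$ for the increasing function

$$h(v)=\min\big\{(1-\delta)(1+v),\ \sigma^2(1+v)^2/\delta\big\}.$$

The numbers $\mathbb Es_i^2/d$ sum to one. Let $\iota$ be a random index with this distribution. The $A_t$ are independent Gaussian matrices, so iterating Lemma A.5(a) with $D=D_*=I$ gives $\Pr(\iota>k)\le(1-k/d)^L$. Since $d\ge L$, this implies $\Pr(L\iota/d>v)\le e^{1-v}$ for $v\ge0$. Using $e^h-1\le he^h$,

$$\mathcal R-1\le e\int_0^\infty\big(e^{h(v)}-1\big)e^{-v}dv\le\frac{e^2\sigma^2}\delta\int_0^\infty(1+v)^2e^{-\delta(1+v)}dv\le\frac{2e^2\sigma^2}{\delta^4}.$$

Since $2e^2<15$, the theorem follows. □

**What the threshold says.** Set $\sigma^2=\rho/\ln L$ with $\rho>0$ fixed, and let first $d$ and then $L$ tend to infinity. If $\rho<1$, Theorem A.11 shows that the optimal relative variance is $O(\sigma^2)$ and tends to zero. If $\rho>1$, Theorem A.10 with $\Lambda=1$ shows that every choice of transforms has relative variance at least $\exp\big((\frac14-o(1))L^{1-1/\rho}\big)$.
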